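# On Stopping Criteria for the Lanczos Trust-Region Method: Near-Optimal Complexity and the Need for Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

With exactly solved subproblems, the classical trust-region method can take nearly $\varepsilon^{-2}$ iterations to reduce the gradient norm to $\varepsilon$. Known variants that reach the optimal order $\varepsilon^{-3/2}$ modify the model, the acceptance test or the radius update. We show that, up to logarithmic factors, it is enough to change when the Generalized Lanczos Trust-Region (GLTR) solver stops. For a function bounded below with Lipschitz continuous gradient and Hessian, and in exact arithmetic, a new stopping criterion makes the classical method finish in $O(\varepsilon^{-3/2}\log^{11}(1/\varepsilon))$ iterations and $O(\varepsilon^{-7/4}\log^{12}(1/\varepsilon))$ Hessian–vector products as $\varepsilon\to0$. The criterion is deterministic, uses no problem constants, and carries four numbers from one subproblem to the next. We also prove that such memory is needed. Every deterministic criterion that sees only the current radius and the current Lanczos coefficients requires $\Omega(\varepsilon^{-5/3})$ iterations and $\Omega(\varepsilon^{-2})$ products on some function of the same class, in dimension of order $\varepsilon^{-1/3}$.

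**Key words.** Trust-region method, Lanczos method, stopping criterion, worst-case complexity, nonconvex optimization

**AMS subject classifications.** 90C26, 90C60, 65K05, 65F10

## 1 Introduction

To find a point $x\in\mathbb R^n$ with $\|\nabla F(x)\|\le\varepsilon$, the trust-region method approximately solves a sequence of subproblems

$$\min_{\|s\|\le\Delta}f(s)\quad\text{with}\quad f(s):=\tfrac12s^\top Hs+g^\top s,\tag{1.1}$$

where $g$ and $H$ are the gradient and the Hessian of $F$ at the current iterate. We study it under the usual assumptions:

* **(A1)** $F$ is twice continuously differentiable, $F(x_0)-\inf F\le D$, and $\|\nabla^2F(x)\|\le L_1$ for all $x$.
* **(A2)** $\|\nabla^2F(x)-\nabla^2F(y)\|\le L_2\|x-y\|$ for all $x,y$.

For large $n$, a standard solver for (1.1) is the GLTR method of Gould, Lucidi, Roma and Toint [11], which minimizes $f$ over the intersections of the ball with growing Krylov subspaces. Zhang, Shen and Li [22] established a priori error bounds for GLTR; later refinements include [1, 14]. They also turned their bounds into a stopping criterion and observed that it speeds up the outer method considerably, but left this effect without proof. Their work raises the question addressed here: *how much can the complexity of the trust-region method be improved through the inner stopping criterion alone?*

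Existing theory is not encouraging. The classical method takes $O(\varepsilon^{-2})$ iterations [12], a bound shared by many radius rules [20], and with exact Newton steps the exponent cannot be lowered even under (A2) [4]. The optimal order for second-order methods is $\varepsilon^{-3/2}$ [3]. Trust-region methods of that order have been obtained by redesigning the algorithm. TRACE [8] and its Lanczos version [9] use different acceptance and radius rules. The method of Hamad and Hinder [13] uses a different reduction ratio. Curtis, Robinson, Royer and Wright [7] shift $H$ by a multiple of $\sqrt\varepsilon\,I$, and obtain $\varepsilon^{-3/2}$ iterations and $\varepsilon^{-7/4}$ Hessian–vector products up to logarithms. The order $\varepsilon^{-7/4}$ is also the optimal number of gradient evaluations for deterministic first-order methods [15, 23].

We prove two results, both in exact arithmetic and for sufficiently small $\varepsilon$.

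1. There is a stopping criterion with which the classical method, under (A1) and (A2), needs
$$O\big(DL_2^{1/2}\varepsilon^{-3/2}\big)\ \text{iterations}\quad\text{and}\quad O\big(DL_1^{1/2}L_2^{1/4}\varepsilon^{-7/4}\big)\ \text{products},$$
up to powers of $\log(L_1D/\varepsilon^2)$ (Theorem 5.2). The model, the ratio test and the radius update are unchanged, and every trial step is the latest GLTR iterate. The criterion knows $\varepsilon$ but not $D$, $L_1$ or $L_2$.

2. No deterministic criterion based only on the current radius and Lanczos coefficients can do this, even if it knows $D$, $L_1$ and $L_2$. In sufficiently high dimension, its worst-case number of products is $\Omega(L_1D\varepsilon^{-2})$, the order of steepest descent (Theorem 6.1). This class contains the usual residual tests and the criterion of [22].

Several ingredients have precedents. Our test monitors a minimal residual norm, whose relation to conjugate gradient (CG) residuals is classical [6]. Minimal residual *steps* are used for nonconvex problems in [16], whereas we use only the norm. Inner tolerances that depend on earlier outer iterations appear in [10]. Inferring negative curvature from the failure of a convexity estimate is the idea of [2]. The trapezoidal rule is used in the analysis of [17], and restarting after a prescribed amount of movement is a feature of [15].

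The difficulty specific to our setting is that a nearly stationary point in the Krylov subspace cannot be taken as the step, and the GLTR iterate itself may have a much larger gradient. We show that a sequence of deliberately inaccurate solves then either ends at an $\varepsilon$-stationary point or, with few exceptions, is paid for by a large decrease of $F$.

Section 2 states the outer method, and section 3 develops the properties of GLTR that we need. The criterion is given in section 4 and analyzed in section 5. Section 6 proves the lower bound, and section 7 concludes.

**Notation.** Norms are Euclidean or spectral, $e_j$ is the $j$th coordinate vector, and $A\succ0$ means that $A$ is positive definite. In sections 2–5, constants in $O(\cdot)$ depend only on the parameters $\eta_1,\beta_1,\beta_2$ of Algorithm 2.1.

## 2 The classical trust-region method

We use the following standard form of the method; see [5].

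**Algorithm 2.1.** Given $x_0$, $\Delta_0>0$, $\varepsilon>0$, $0<\eta_1\le\eta_2<1$ and $0<\beta_1<1<\beta_2$, repeat for $t=0,1,\dots$:

1. If $\|\nabla F(x_t)\|\le\varepsilon$, terminate.
2. Run GLTR on (1.1) at $x_t$ with $\Delta=\Delta_t$ until the stopping criterion holds. Let $s$ be the last iterate and $d=-f(s)$ its *model decrease*.
3. Let $\rho=(F(x_t)-F(x_t+s))/d$. If $\rho\ge\eta_1$, *accept* the step and set $x_{t+1}=x_t+s$. Otherwise set $x_{t+1}=x_t$.
4. Set
$$\Delta_{t+1}=\begin{cases}\max\{\Delta_t,\beta_2\|s\|\},&\rho\ge\eta_2,\\ \Delta_t,&\eta_1\le\rho<\eta_2,\\ \beta_1\Delta_t,&\rho<\eta_1.\end{cases}$$

The next estimate is classical and holds for every stopping criterion.

**Lemma 2.1.** *Assume (A1) and $\varepsilon\le L_1\Delta_0$. The model decreases of the accepted steps sum to at most $D/\eta_1$, and every step satisfies*
$$d\ge d_{\min}:=\frac{\beta_1(1-\eta_1)\varepsilon^2}{4L_1}.$$

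*Proof.* The first claim follows from step 3. Every GLTR iterate is at least as good as the Cauchy point, so $d\ge\frac12\varepsilon\min\{\varepsilon/L_1,\Delta_t\}$. Also $|F(x_t+s)-F(x_t)-f(s)|\le L_1\Delta_t^2$. Hence the step is accepted whenever $\Delta_t\le(1-\eta_1)\varepsilon/(2L_1)$. The radius therefore never falls below $\beta_1$ times this number, which gives the second claim. □

## 3 GLTR and its minimal residual

Let $g\ne0$, $\mathcal K_k=\operatorname{span}\{g,Hg,\dots,H^kg\}$ and $\mathcal K_{-1}=\{0\}$. Using $k+1$ products with $H$, the Lanczos process generates an orthonormal basis $Q_k=[q_0,\dots,q_k]$ of $\mathcal K_k$ such that

$$HQ_k=Q_kT_k+\gamma_{k+1}q_{k+1}e_{k+1}^\top,\qquad g=\gamma_0q_0.\tag{3.1}$$

Here $T_k$ is tridiagonal with off-diagonal entries $\gamma_1,\dots,\gamma_k$. We have $\gamma_j>0$ for $j\le k_{\max}$ and $\gamma_{k_{\max}+1}=0$. If the basis is regenerated rather than stored, all product counts below at most double.

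The $k$th GLTR iterate $s_k=Q_kh_k$ minimizes $f$ over $\{s\in\mathcal K_k:\|s\|\le\Delta\}$. Thus $-f(s_k)$ is nondecreasing in $k$, and there is $\lambda_k\ge0$ with

$$(T_k+\lambda_kI)h_k=-\gamma_0e_1,\qquad\lambda_k(\Delta-\|s_k\|)=0,\qquad T_k+\lambda_kI\succ0.\tag{3.2}$$

The optimality conditions give semidefiniteness in (3.2). Definiteness follows because a null vector would be orthogonal to $e_1$, which is impossible for an eigenvector of an unreduced tridiagonal matrix [11]. By (3.2),

$$-f(s_k)=\tfrac12h_k^\top(T_k+\lambda_kI)h_k+\tfrac12\lambda_k\|s_k\|^2\ge\tfrac12\lambda_k\Delta^2.\tag{3.3}$$

The customary stopping test uses $\|(H+\lambda_kI)s_k+g\|$. We use instead

$$m_k:=m_k(\lambda_k),\qquad\text{where}\quad m_k(\mu):=\min_{u\in\mathcal K_k}\|(H+\mu I)u+g\|,\tag{3.4}$$

and we put $m_{-1}=m_{-1}(\mu)=\|g\|$.

### 3.1 Computing the minimal residual

Suppose $T_k+\mu I\succ0$. The CG iterates for $(H+\mu I)c=-g$ are $c_{-1}(\mu)=0$ and $c_j(\mu)=-\gamma_0Q_j(T_j+\mu I)^{-1}e_1$ for $0\le j\le k$. By (3.1) and Cramer's rule, the residual of $c_j(\mu)$ is a multiple of $q_{j+1}$ with norm

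$$\varrho_j(\mu)=\frac{\gamma_0\gamma_1\cdots\gamma_{j+1}}{\det(T_j+\mu I)},\qquad\varrho_{-1}(\mu)=\gamma_0.\tag{3.5}$$

**Lemma 3.1** (cf. [6]). *Let $T_k+\mu I\succ0$. Then $m_k(\mu)=0$ if $k=k_{\max}$, and otherwise*
$$m_k(\mu)^{-2}=\sum_{j=-1}^k\varrho_j(\mu)^{-2}.$$
*The minimum in (3.4) is attained at a convex combination of $c_{-1}(\mu),\dots,c_k(\mu)$ with positive weight on $c_k(\mu)$. Moreover, $m_k(\mu')\le m_k(\mu)$ for $\mu'\ge\mu$.*

*Proof.* For $k=k_{\max}$, take $u=c_k(\mu)$. Otherwise the $k+2$ residuals are nonzero and orthogonal, so the $c_j(\mu)$ form an affine basis of $\mathcal K_k$. The affine combination with weights $\omega_j$ has squared residual norm $\sum\omega_j^2\varrho_j(\mu)^2$, which is least when $\omega_j$ is proportional to $\varrho_j(\mu)^{-2}$. Monotonicity in $\mu$ follows from (3.5). □

Thus $m_k$ is obtained in $O(k)$ flops from the pivots of $T_k+\lambda_kI$, with no further product with $H$.

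### 3.2 Decrease and cost before the minimal residual is small

**Lemma 3.2.** *Let $\tau>0$, suppose $m_j>\tau$ for $-1\le j<k$, and put $d=-f(s_k)$.*

(i) *For every $r\in[0,\|s_k\|]$ there is $w\in\mathcal K_k$ with $\|w\|\le r$ and $f(w)\le-\tau r/2$. In particular, $\|s_k\|\le2d/\tau$.*

(ii) *If $\lambda_k=0$, there is $u\in\mathcal K_k$ with*
$$\|Hu+g\|=m_k,\qquad f(u)\ge f(s_k),\qquad\max\{\|u\|,\|u-s_k\|\}\le2d/\tau.$$

*Proof.* We follow the CG path, as in [21]. Let $j_*\in\{-1,\dots,k-1\}$ be the largest index such that $H$ is positive definite on $\mathcal K_{j_*}$, and write $c_j=c_j(0)$. Fix $-1\le j\le j_*$. Lemma 3.1 gives $m_j(0)\ge m_j>\tau$.

Let $r_j$ be the residual attaining $m_j(0)$, and put $p_j=-r_j/\|r_j\|$. By Lemma 3.1, $\mathcal K_{j+1}=\mathcal K_j\oplus\operatorname{span}\{p_j\}$. The least squares condition $r_j\perp H\mathcal K_j$ gives $g^\top p_j=-m_j(0)$ and

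$$f(s+\xi p_j)=f(s)-m_j(0)\xi+\tfrac12\xi^2p_j^\top Hp_j\qquad(s\in\mathcal K_j).$$

If $p_j^\top Hp_j>0$, then $H$ is positive definite on $\mathcal K_{j+1}$ and $c_{j+1}=c_j+\xi_jp_j$, where $\xi_j=m_j(0)/(p_j^\top Hp_j)$. Otherwise $j=j_*$, and we put $\xi_j=\infty$. In both cases,

$$f(c_j+\xi p_j)\le f(c_j)-\tau\xi/2\qquad(0\le\xi\le\xi_j).$$

These pieces form a path in $\mathcal K_k$ starting at $0$. Its point $w$ at arc length $r$ satisfies $\|w\|\le r$ and $f(w)\le-\tau r/2$. Either the path is infinite, or $j_*=k-1$ and it ends at $c_k$. In the latter case $c_k=s_k$ or $\|c_k\|>\Delta$. The path therefore has length at least $\|s_k\|$, which proves the first claim of (i). Taking $r=\|s_k\|$ and using $f(s_k)\le f(w)$ proves the second.

If $\lambda_k=0$, the path ends at $s_k$ and so has length at most $2d/\tau$. The minimizer $u$ of Lemma 3.1 lies in its convex hull, and $s_k$ minimizes $f$ on all of $\mathcal K_k$. This proves (ii). □

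The next lemma uses a standard polynomial from the theory of linear equations; cf. [19].

**Lemma 3.3.** *If $\|H\|\le L_1$, then $m_j\le2L_1\|s_j\|/j^2$ for $1\le j\le k_{\max}$. Consequently, under the hypothesis of Lemma 3.2,*
$$k+1\le2+\Big(\frac{2L_1}{\tau}\min\Big\{\Delta,\frac{2d}{\tau}\Big\}\Big)^{1/2}.\tag{3.6}$$

*Proof.* Put $A=T_j+\lambda_jI$. For a polynomial $\psi$ of degree at most $j$ with $\psi(0)=1$, (3.1) and (3.2) give

$$m_j\le\|\psi(H+\lambda_jI)g\|=\gamma_0\|\psi(A)e_1\|\le\|A\psi(A)\|\,\|s_j\|.$$

Let $B=2\max\{L_1,\lambda_j\}$, let $\mathscr T_j$ be the $j$th Chebyshev polynomial of the first kind, and put

$$\psi_0(\theta)=\frac{B\,[1-\mathscr T_j(1-2\theta/B)]}{2j^2\theta}.$$

This polynomial has degree $j-1$ and satisfies $\psi_0(0)=1$. Also $0\le\theta\psi_0(\theta)\le B/j^2$ on $[0,B]$, which contains the spectrum of $A$.

If $\lambda_j\le L_1$, take $\psi=\psi_0$. Otherwise take $\psi(\theta)=(1-\theta/\lambda_j)\psi_0(\theta)$; the extra factor has modulus at most $L_1/\lambda_j$ on the spectrum. Either way, $\|A\psi(A)\|\le2L_1/j^2$.

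Inequality (3.6) is trivial for $k\le1$. For $k\ge2$, take $j=k-1$ and use $m_{k-1}>\tau$ together with $\|s_{k-1}\|\le\min\{\Delta,2d/\tau\}$, which follows from Lemma 3.2(i). □

### 3.3 A lower bound on the Lagrange multiplier

The following lemma is the central tool. Its point $v$ need not belong to the Krylov subspace, so it can be supplied by an earlier outer iteration.

**Lemma 3.4.** *Let $\tau,S>0$ and $m_k\le\tau$. Suppose that $v\in\mathbb R^n$ and $w\in\mathcal K_k$ satisfy*
$$\|v\|+\|w\|\le S,\qquad\|Hv+g\|\le\tfrac98\tau,\qquad f(v)-f(w)\ge6\tau S.$$
*Then $\lambda_k>\tau/(8S)$.*

*Proof.* Put $\mu=\tau/S$ and $\phi(s)=f(s)+\frac\mu2\|s\|^2$, and suppose $\lambda_k\le\mu/8$. By Lemma 3.1 there is $u\in\mathcal K_k$ with $\|\nabla\phi(u)\|\le\tau$. Let $\xi=\|w-u\|$. By (3.2), $\phi$ is $\frac78\mu$-strongly convex on $\mathcal K_k$, so

$$\phi(u)-\phi(w)\le\tau\xi-\tfrac7{16}\mu\xi^2.$$

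Next, $\|\nabla\phi(v)\|\le\frac98\tau+\mu S=\frac{17}8\tau$. Since $\phi$ is quadratic,

$$\phi(v)-\phi(u)=\tfrac12\big(\nabla\phi(v)+\nabla\phi(u)\big)^\top(v-u)\le\tfrac{25}{16}\tau(S+\xi).$$

Add the two inequalities and maximize over $\xi$ to get

$$f(v)-f(w)\le\phi(v)-\phi(w)+\tfrac\mu2S^2\le\Big(\frac{25}{16}+\frac{1681}{448}+\frac12\Big)\tau S=\frac{2605}{448}\tau S<6\tau S,$$

a contradiction. □

## 4 A new stopping criterion

The criterion stores four numbers: the number of levels $J$, the current level $i\in\{1,\dots,J\}$, a reference decrease $a$, and a budget $b$. Initially $J=i=1$ and $a=b=0$. Define

$$\tau_l=16^{\,l-J}\varepsilon\quad(0\le l\le J),\qquad\kappa_l=2^{(3/2)^l}\quad(l\ge1).$$

**Criterion 4.1.** Stop GLTR at the first $k\ge0$ such that

$$m_k\le\tau_0\qquad\text{or}\qquad\big(\,m_k\le\tau_i\ \text{ and }\ -f(s_k)\le b\,\big).\tag{4.1}$$

After a rejected step, leave the four numbers unchanged. After an accepted step with model decrease $d$, apply the first of the following rules whose condition holds.

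| Rule | Condition | Update |
|---|---|---|
| (U1) | $d>b$ | $i\leftarrow1,\quad a\leftarrow d,\quad b\leftarrow64d$ |
| (U2) | $d>a/\kappa_i$ | $b\leftarrow b-d$ |
| (U3) | $i<J$ | $i\leftarrow i+1,\quad a\leftarrow d,\quad b\leftarrow64d$ |
| (U4) | $i=J$ | $J\leftarrow J+1,\quad i\leftarrow1,\quad a\leftarrow0,\quad b\leftarrow0$ |

Since $m_{k_{\max}}=0$, GLTR always stops. Note that a very small decrease *loosens* the tolerance through (U3). The loose tolerance stays available only while the decreases fit within the budget.

Suppose GLTR stops at index $k$ with model decrease $d$. Because $m_{-1}=\|g\|>\varepsilon\ge\tau_i$ and $-f(s_j)$ is nondecreasing, (4.1) implies

$$d>b\ \Longrightarrow\ m_k\le\tau_0<m_j\quad(-1\le j<k),\tag{4.2a}$$

$$d\le b\ \Longrightarrow\ m_k\le\tau_i<m_j\quad(-1\le j<k).\tag{4.2b}$$

**Remark 4.1.** Let $H\succ0$ have extreme eigenvalues $\theta_1\le\theta_n$, and let $\lambda_k=0$. CG minimizes the $H^{-1}$-norm of the residual, so $\|Hs_k+g\|\le(\theta_n/\theta_1)^{1/2}m_k$. Under (A2), the returned step therefore satisfies

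$$\|\nabla F(x_t+s_k)\|\le\frac{L_2}{2\theta_1^2}\|g\|^2+\Big(\frac{\theta_n}{\theta_1}\Big)^{1/2}\varepsilon.$$

Newton's quadratic reduction of the gradient is thus retained down to a multiple of $\varepsilon$.

## 5 Complexity analysis

In this section Algorithm 2.1 uses Criterion 4.1, (A1) holds, and $\varepsilon\le\min\{L_1\Delta_0,\sqrt{L_1D}\}$. Put

$$W=\frac{D}{\eta_1d_{\min}}\ge1,\qquad\Lambda=\frac{3+\log_2W}{2},\qquad p=\frac{\log16}{\log(3/2)}<6.84,\qquad\tau_*=\varepsilon\Lambda^{-p}.\tag{5.1}$$

Note that $W$ is a constant multiple of $L_1D/\varepsilon^2$. We consider an arbitrary finite initial segment of the run. The bounds obtained do not depend on the segment, and so they also prove termination.

### 5.1 Cycles

Label each accepted step by the rule it triggers. The first is a (U1) step. A *cycle* consists of a (U1) step and all subsequent accepted steps before the next (U1) step.

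Within a cycle, the step that sets the level to $l$ by (U1) or (U3) is the *anchor* of level $l$. Its model decrease is denoted by $a_l$. The *height* of the cycle is the largest level it reaches.

A (U4) step sets $b=0$ and is therefore the last step of its cycle. We call a cycle *regular* if it contains no (U4) step and is followed by another cycle.

**Lemma 5.1.**

(i) *In every cycle, $a_l\le8a_1/\kappa_l^2$.*

(ii) *At all times, $\tau_0\ge\tau_*$.*

(iii) *A cycle of height $i$ has at most $200\kappa_i$ steps.*

(iv) *The cycles that are not regular have $O(W^{1/3})$ steps in total.*

*Proof.* We have $\kappa_1^2=8$, $\kappa_{l+1}^2=\kappa_l^3$ and $a_{l+1}\le a_l/\kappa_l$. Induction gives (i).

If level $l$ is left through (U3) or (U4), then $d_{\min}\le a_l/\kappa_l\le8a_1/\kappa_l^3$. Since $a_1\le D/\eta_1$, this yields

$$\kappa_l\le2W^{1/3}.\tag{5.2}$$

So $J$ can increase only while $(3/2)^J\le1+\frac13\log_2W$. Hence $(3/2)^J\le\Lambda$ and $16^J\le\Lambda^p$ at all times, which proves (ii).

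Each (U2) step at level $l$ spends more than $a_l/\kappa_l$ from a budget of $64a_l$, and the budget stays nonnegative. There are therefore at most $64\kappa_l$ such steps. Since $\kappa_{l+1}\ge\frac32\kappa_l$, a cycle of height $i$ has at most $1+\sum_{l\le i}(64\kappa_l+1)\le200\kappa_i$ steps. This is (iii).

The cycles ending with (U4) have distinct heights, all satisfying (5.2). By (iii), they contain $O(W^{1/3})$ steps in total. The only other cycle that is not regular is the last one. Its levels below its height $i$ satisfy (5.2), and its number of (U2) steps at level $i$ is at most

$$64\min\{\kappa_i,\ a_i/d_{\min}\}\le64\min\{\kappa_i,\ 8W/\kappa_i^2\}\le128W^{1/3}.$$

This proves (iv). □

By (4.2) and Lemma 5.1(ii), Lemmas 3.2 and 3.3 apply to every trial step with $\tau=\tau_*$. In particular,

$$\|s\|\le2d/\tau_*.\tag{5.3}$$

### 5.2 The decrease associated with a regular cycle

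Let $\delta=(1-\eta_1)/16$, and let $R\in(0,\Delta_0]$ be any number such that

$$\|\nabla^2F(x)-\nabla^2F(y)\|\le\delta\tau_*/R\qquad\text{whenever }\|x-y\|\le R.\tag{5.4}$$

Write $f_x$ for the model (1.1) at $x$. For $\|s\|\le R$, Taylor's theorem gives

$$\|\nabla F(x+s)-\nabla f_x(s)\|\le\delta\tau_*,\qquad|F(x+s)-F(x)-f_x(s)|\le\tfrac12\delta\tau_*\|s\|.\tag{5.5}$$

By (5.3) and (5.5), a trial step with $\|s\|\le R$ has $\rho\ge1-\delta\ge\eta_1$ and is accepted. Hence

$$\Delta_t\ge\beta_1R\qquad\text{for all }t.\tag{5.6}$$

**Lemma 5.2.** *Consider a regular cycle of height $i$, and let $d'$ be the model decrease of the first step of the next cycle. Then*
$$a_1+d'\ge\frac{\beta_1}{30}\,\kappa_i\,\tau_*R.$$

*Proof.* If $a_i>\beta_1\tau_*R/10$, the claim follows from $a_1\ge\kappa_i^2a_i/8$ and $\kappa_i\ge\sqrt8$. Assume therefore that $a_i\le\beta_1\tau_*R/10$.

All steps of the cycle, and the first step of the next one, are computed with the same $J$. Put

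$$\tau=\tau_{i-1}\ge\tau_*,\qquad\ell=2a_i/\tau,\qquad S=5\ell\le\beta_1R.$$

We verify the hypotheses of Lemma 3.4 for the first step of the next cycle.

*The anchor.* Let the anchor of level $i$ be the step $s$ from $x$ to $x'=x+s$. By (4.2a) if $i=1$, and by (4.2b) at level $i-1$ otherwise, its GLTR run stopped at the first index with minimal residual at most $\tau$. Lemma 3.2(i) gives $\|s\|\le\ell<\beta_1R$, so by (5.6) its multiplier is zero. Take $u$ from Lemma 3.2(ii) and put $z=x+u$. By (5.5),

$$\|z-x'\|\le\ell,\qquad\|\nabla F(z)\|\le(1+\delta)\tau,\qquad F(z)\ge F(x')-\delta\tau\ell.\tag{5.7}$$

*The steps at level $i$.* The remaining steps of the cycle, if any, are (U2) steps. They lead from $x'$ to a point $y$ and leave a budget $b\ge0$, so their model decreases sum to $E=64a_i-b$. By (4.2b) and Lemma 3.2(i) with $\tau_i=16\tau$, their lengths sum to at most $E/(8\tau)\le4\ell$. By (5.5),

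$$\|y-x'\|\le E/(8\tau),\qquad F(x')-F(y)\ge E-2\delta\tau\ell.\tag{5.8}$$

*The step that exceeds the budget.* Consider the GLTR run at $y$ that produces the next accepted step $s_k$. It has $d'>b$, so $m_k\le\tau_0\le\tau$ by (4.2a).

Let $j\le k$ be the first index with $-f_y(s_j)>b$. The run did not stop before $j$, so $m_l>16\tau$ for $-1\le l<j$. There is therefore $w\in\mathcal K_j\subseteq\mathcal K_k$ with

$$\|w\|\le b/(8\tau),\qquad f_y(w)\le-b.\tag{5.9}$$

Indeed, take $w=s_j$ if $\|s_j\|\le b/(8\tau)$. Otherwise apply Lemma 3.2(i) at index $j$ with tolerance $16\tau$ and $r=b/(8\tau)$.

*Conclusion.* Put $v=z-y$. Since $E+b=64a_i=32\tau\ell$, (5.7)–(5.9) give

$$\|v\|+\|w\|\le\ell+\frac{E+b}{8\tau}=S\le R.$$

Using (5.5) at $y$ and $\delta\le1/16$, we obtain $\|\nabla f_y(v)\|\le(1+2\delta)\tau\le\frac98\tau$ and

$$f_y(v)-f_y(w)\ge F(z)-F(y)-\tfrac52\delta\tau\ell+b\ge32\tau\ell-\tfrac{11}2\delta\tau\ell\ge6\tau S.$$

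Lemma 3.4 yields $\lambda_k>\tau/(8S)=\tau^2/(80a_i)$. By (3.3) and (5.6),

$$d'\ge\frac{(\beta_1\tau_*R)^2}{160\,a_i}.$$

Finally, $a_1\ge\kappa_i^2a_i/8$ gives $a_1+d'\ge2\sqrt{a_1d'}\ge2\beta_1\kappa_i\tau_*R/\sqrt{1280}$, which implies the claim. □

### 5.3 The complexity bounds

Let $N$ be the total number of iterations of Algorithm 2.1, accepted or rejected, and let $M$ be the total number of Hessian–vector products.

**Theorem 5.1.** *Assume (A1) and $\varepsilon\le\min\{L_1\Delta_0,\sqrt{L_1D}\}$. Define $W$ and $\tau_*$ by (5.1), and let $R\in(0,\Delta_0]$ satisfy (5.4). In exact arithmetic, Algorithm 2.1 with Criterion 4.1 terminates, and*

$$N=O\Big(\frac{D}{\tau_*R}+W^{1/3}+\log\frac{\Delta_0}{R}\Big),\tag{5.10a}$$

$$M=O\Big(N+\frac{\sqrt{L_1DN}}{\tau_*}+\sqrt{\frac{L_1\Delta_0}{\tau_*}}\Big).\tag{5.10b}$$

*Proof.* Sum the inequality of Lemma 5.2 over the regular cycles. Each accepted decrease occurs at most twice on the left, so by Lemma 2.1 the sum is at most $2D/\eta_1$. Lemma 5.1(iii) and (iv) then bound the number of accepted steps by

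$$N_{\rm acc}=O\big(D/(\tau_*R)+W^{1/3}\big).$$

The number $N_{\rm rej}$ of rejected steps satisfies $\beta_1R\le\Delta_0\beta_2^{N_{\rm acc}}\beta_1^{N_{\rm rej}}$ by (5.6). This proves (5.10a) and termination.

By (3.6), an accepted step costs at most $2+2\sqrt{L_1d}/\tau_*$ products, and a rejected step costs at most $2+\sqrt{2L_1\Delta_t/\tau_*}$. A rejection lowers $\sqrt{\Delta_t}$ by $(1-\sqrt{\beta_1})\sqrt{\Delta_t}$. An acceptance raises it by at most $\sqrt{\beta_2\|s\|}$. By (5.3),

$$(1-\sqrt{\beta_1})\sum_{\rm rejected}\sqrt{\Delta_t}\le\sqrt{\Delta_0}+\sqrt{2\beta_2/\tau_*}\sum_{\rm accepted}\sqrt d.$$

The Cauchy–Schwarz inequality gives $\sum_{\rm accepted}\sqrt d\le\sqrt{ND/\eta_1}$, and (5.10b) follows. □

**Theorem 5.2.** *Assume (A1) and (A2). There is $\varepsilon_0>0$, depending only on $D,L_1,L_2,\Delta_0,\eta_1,\beta_1,\beta_2$, such that the following holds for $\varepsilon\le\varepsilon_0$. In exact arithmetic, Algorithm 2.1 with Criterion 4.1 finds $x$ with $\|\nabla F(x)\|\le\varepsilon$, and*

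$$N=O\Big(\frac{DL_2^{1/2}}{\varepsilon^{3/2}}\log^{11}\frac{L_1D}{\varepsilon^2}\Big),\qquad M=O\Big(\frac{DL_1^{1/2}L_2^{1/4}}{\varepsilon^{7/4}}\log^{12}\frac{L_1D}{\varepsilon^2}\Big).$$

*Proof.* The number $R=(\delta\tau_*/L_2)^{1/2}$ satisfies (5.4), and $R\le\Delta_0$ for small $\varepsilon$. As $\varepsilon\to0$, the first term of (5.10a) dominates, because $W^{1/3}$ grows like $\varepsilon^{-2/3}$. Hence $N=O(DL_2^{1/2}\tau_*^{-3/2})$.

With this bound substituted, the second term of (5.10b) dominates, and $M=O(DL_1^{1/2}L_2^{1/4}\tau_*^{-7/4})$. It remains to insert $\tau_*=\varepsilon\Lambda^{-p}$ and to note that $3p/2<11$ and $7p/4<12$. □

**Remark 5.1.** The same criterion adapts to weaker smoothness. Suppose (A2) is replaced by $\|\nabla^2F(x)-\nabla^2F(y)\|\le L_2\|x-y\|^\nu$ with $0<\nu\le1$. Take $R=(\delta\tau_*/L_2)^{1/(1+\nu)}$ in Theorem 5.1. Up to logarithmic factors, as $\varepsilon\to0$, this bounds $N$ by order $\varepsilon^{-(2+\nu)/(1+\nu)}$ and $M$ by order $\varepsilon^{-(4+3\nu)/(2+2\nu)}$.

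## 6 A lower bound for criteria without memory

Call a criterion *memoryless* if its decision to stop and return $s_k$ is a deterministic function of $(\Delta,\gamma_0,T_k,\gamma_{k+1})$. This function may depend on $\varepsilon,n,D,L_1,L_2$ and on the parameters of Algorithm 2.1. It must stop when $\gamma_{k+1}=0$.

These data determine all model values, multipliers, residual norms and Ritz values computed so far in the current GLTR run. Memoryless criteria therefore include residual tests whose tolerance is any function of $\|g\|$, iteration caps, the model-decrease test of [18], the criterion [22, (6.2)], and all their combinations.

**Theorem 6.1.** *There are absolute constants $C_0,c_0>0$ with the following property. Fix $D,L_1,L_2>0$ and the parameters $\Delta_0,\eta_1,\eta_2,\beta_1,\beta_2$. Let $\varepsilon$ be sufficiently small in terms of these, and let*
$$n\ge n_0:=\big\lceil C_0\,(L_1^2/(L_2\varepsilon))^{1/3}\big\rceil.$$
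*For every memoryless criterion there is $F:\mathbb R^n\to\mathbb R$ satisfying (A1) and (A2), with $x_0=0$, on which Algorithm 2.1 in exact arithmetic has*
$$N\ge c_0\,\frac{D\,(L_1L_2)^{1/3}}{\varepsilon^{5/3}}\qquad\text{and}\qquad M\ge\frac{L_1D}{128\,\varepsilon^2}.$$

*Proof.* It suffices to construct $F$ in at most $n_0$ variables, since unused variables do not affect the run. Put $G=2\varepsilon$ and $h=L_1/8$. Let $A_j$ be the $j\times j$ tridiagonal matrix with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Then $A_j\succ0$, $\|A_j\|\le4$, and

$$y_j:=A_j^{-1}e_1=(j,j-1,\dots,1)^\top,\qquad j^3/3\le\|y_j\|^2\le j^3.$$

For $H=hA_{n_0}$ and $g=-Ge_1$, the Lanczos vectors are coordinate vectors up to sign. The unconstrained minimizer of $f$ on $\mathcal K_{j-1}$ is $(G/h)y_j$, padded with zeros. Its model decrease is

$$d_j=\frac{G^2j}{2h}=\frac{16j\varepsilon^2}{L_1}.$$

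For $j\le n_0$, its norm is at most a constant multiple of $\sqrt{\varepsilon/L_2}$. We take $\varepsilon$ so small that these norms are below $\Delta_0/\beta_2$ and that $d_{n_0}\le D/10$. These minimizers are then the GLTR iterates for radius $\Delta_0$, and accepting one of them leaves the radius at $\Delta_0$.

On this subproblem, the criterion stops after some number $j\le n_0$ of products. Put

$$d=d_j,\qquad K=\Big\lfloor\frac{D}{4d}\Big\rfloor\ge\frac{L_1D}{128\,j\varepsilon^2}.$$

We construct $F$ so that each of the first $K$ iterations presents the criterion with the same data and has $\rho=1$. Then $N\ge K$ and $M\ge jK$, which proves the theorem because $j\le n_0$.

Fix a smooth function $\chi\le2$ with $\chi(\xi)=\xi$ for $\xi\le1$ and with $\chi$ constant for $\xi\ge2$.

*Case 1: $j<n_0$.* Let $P$ be $A_{j+1}$ with its last diagonal entry changed to $1$. Then $x^\top Px=\sum_{l=1}^j(x^{(l)}-x^{(l+1)})^2$, where $x^{(l)}$ denotes the $l$th entry of $x$. Let $\bar x$ be the mean of the $j+1$ entries, and define

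$$F(x)=\frac h2x^\top Px-G\,(x^{(1)}-\bar x)-\frac D4\,\chi\Big(\frac{4G\bar x}{D}\Big).$$

Since $|x^{(1)}-\bar x|\le(j\,x^\top Px)^{1/2}$, we have $F\ge-d-D/2\ge-D$, while $F(0)=0$. The quadratic part has Hessian norm at most $L_1/2$. The second and third derivatives of the last term are bounded by absolute constants times $G^2/D$ and $G^3/D^2$. Thus (A1) and (A2) hold for small $\varepsilon$.

Where $G\bar x\le D/4$, the function $F$ and its derivatives agree with those of $\frac h2x^\top Px-Gx^{(1)}$. Consider a point of this region with gradient $-Ge_1$. The first $j$ products do not reveal the changed diagonal entry, so the criterion returns $s=(G/h)(y_j^\top,0)^\top$. The model gradient at $s$ is

$$-Ge_1+hPs=-Ge_{j+1}.$$

The matrix $P$ is invariant under reversal of the coordinates. At a point with gradient $-Ge_{j+1}$ the criterion therefore sees the same data, returns the reversed step, and restores the gradient $-Ge_1$.

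Each step increases $G\bar x$ by $d$, and $Kd\le D/4$. The iterates $x_0,\dots,x_K$ thus stay in the region where $F$ is quadratic, and the claim follows.

*Case 2: $j=n_0$.* Now the criterion returns the Newton step $s=-H^{-1}g$ for $H=hA_{n_0}$ and $g=-Ge_1$. Let $f$ be this model, and put

$$\ell=\|s\|,\qquad\zeta=\zeta(x)=s^\top x/\ell^2,\qquad x_\perp=x-\zeta s.$$

From $Hs=-g$ and $g^\top s=-2d$ we get

$$f(x)=f(x_\perp)-\zeta\,g^\top x_\perp-d\,(2\zeta-\zeta^2).\tag{6.1}$$

With $\alpha(\zeta)=\sin(2\pi\zeta)/(2\pi)$, define

$$F(x)=f(x_\perp)-G\ell\,\alpha(\zeta)\sin\Big(\frac{g^\top x_\perp}{G\ell}\Big)-d\,\big[K\chi(\zeta/K)+\alpha(\zeta)-\alpha(\zeta)^2\big].$$

Comparison with (6.1) shows that, for each integer $0\le t\le K$, the second-order Taylor polynomial of $y\mapsto F(ts+y)$ at $y=0$ is $-td+f(y)$. Hence $x_t=ts$, and the first $K$ iterations solve the same subproblem with $\rho=1$.

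It remains to check (A1) and (A2). The first two terms of $F$ sum to at least

$$\tfrac12x_\perp^\top Hx_\perp-2|g^\top x_\perp|\ge-2g^\top H^{-1}g=-4d.$$

So $F\ge-(2K+5)d\ge-D$, while $F(0)=0$.

The linear functions $\zeta$ and $g^\top x_\perp/(G\ell)$ have gradients of norm at most $1/\ell$, and $d\le G\ell/2$. Therefore, for an absolute constant $C$,

$$\|\nabla^2F\|\le L_1/2+CG/\ell,\qquad\|\nabla^3F\|\le CG/\ell^2.$$

Since $\ell^2\ge G^2n_0^3/(3h^2)$, the second bound is at most $L_2$ when $C_0$ is large enough. The first is then at most $L_1$ for small $\varepsilon$. □

The order of the bound on $M$ is sharp. The memoryless criterion that always stops at $k=0$ returns the Cauchy point, and it needs only order $\varepsilon^{-2}$ products by the classical analysis [12].

## 7 Concluding remarks

For functions bounded below with Lipschitz continuous gradient and Hessian, the stopping criterion of GLTR can change the complexity exponents of the classical trust-region method. With four stored numbers, the method attains the optimal iteration exponent $3/2$ and the product exponent $7/4$, up to logarithmic factors. With any memoryless criterion, the worst-case exponents in high dimension are at least $5/3$ and $2$. In particular, the gains observed in [22] cannot be explained by a better worst-case order for the number of products.

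The analysis assumes exact arithmetic and concerns first-order stationary points. The constants $16$ and $64$ were chosen to keep the proofs short, and we make no claim about practical performance. We do not know whether the logarithmic factors in Theorem 5.2 can be removed. Theorem 6.1 does not cover randomized criteria or solvers that return an earlier Lanczos iterate.
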